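# Three Extensions of Jordan's Instability Theorem for Naive Bayesian Learning

Claude

*Autonomous unpublished manuscript*

Jordan (1993) showed that naive Bayesian learning can be driven to a limit cycle in one three-player matching-pennies game. This paper extends that theorem in three ways. First, under an explicit nondegeneracy condition, every quasi-strict equilibrium at which exactly three players randomize, each over two strategies, is unstable whenever expectations approach empirical frequencies uniformly. Second, in every 2×2×2 polymatrix game without payoff ties whose only equilibrium is completely mixed, such expectations approach a single limit cycle if they start late enough from almost any point. In almost every biased version of Jordan's game, naive Bayesians approach the cycle from all full-support priors. Third, in almost every finite game, the only equilibria that are Lyapunov stable for concentrated generalized Dirichlet priors of every shape are the strict equilibria and the 2×2 matching-pennies equilibria. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

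## 1. INTRODUCTION

A naive Bayesian treats the other players as stationary random devices, estimates their mixed strategies from past play, and responds optimally to the estimate. Shapley (1964) showed that fictitious play, the simplest such rule, can cycle. Jordan (1993, Theorem 4.11 and Corollary 4.14) showed that cycling can begin arbitrarily close to a unique equilibrium. In his game, player 1 wants to match player 2, player 2 wants to match player 3, and player 3 wants to mismatch player 1. If expectations approach empirical frequencies uniformly, then paths that start late enough, and off one line segment, approach a hexagon. Consequently, some priors concentrated near the equilibrium lead to the hexagon.

Gaunersdorfer and Hofbauer (1995) analyzed the polygons of Shapley and Jordan in continuous time and related them to the replicator equation. Hart and Mas-Colell (2003) proved that no smooth uncoupled dynamic makes equilibrium linearly stable in all games near Jordan's. Krishna and Sjöström (1998) showed that, in generic two-player games, continuous-time fictitious play almost never converges *cyclically* to an equilibrium in which both players use more than two strategies. Biggar and Papadimitriou (2026) extend this analysis to many players. They give a spectral test for the stability of a prescribed periodic sequence of play, and they generalize Jordan's theorem to cycles of profiles that no profitable deviation leaves. Glass and Pasternack (1978) studied cycles of the latter kind in switching networks. These results either stay near the examples or begin with a periodic pattern of play. They do not decide whether an arbitrary equilibrium of the size of Jordan's is unstable, or whether a game has exactly one limit cycle.

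Section 2 of this paper proves instability for every nondegenerate equilibrium at which exactly three players randomize over two strategies each. The ambient game is arbitrary, and nothing is assumed about the signs of the interactions or the pattern of play. The main idea is that a bounded oscillation around such an equilibrium would make the players' actions pairwise independent over time, which the geometry of three switching planes forbids.

Section 3 obtains Jordan's global conclusion for all 2×2×2 polymatrix games that have no payoff ties and whose only equilibrium is completely mixed. It also shows that, after almost any change in the equilibrium probabilities of Jordan's game, both the exceptional segment and the late start can be dispensed with. *Every* profile of full-support priors then leads to the cycle.

Section 4 allows any numbers of players and strategies. For almost every game it determines which equilibria are Lyapunov stable under all shapes of a standard conjugate family of priors. Section 5 discusses what remains open. The geometric proofs are in the Appendix.

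## 2. INSTABILITY WHEN THREE PLAYERS RANDOMIZE

**2.1. Definitions.** There are finitely many players. Player $i$ has a finite strategy set $S^i$, and payoffs are extended multilinearly to $Q=\prod_i\Delta(S^i)$. We assume that no player has two strategies which always give her the same payoff. *Null* means of Lebesgue measure zero.

Fix a sequence $\varepsilon_t\to0$. A *frequency path from* $(x,t^0)$ is a sequence in $Q$ satisfying

$$x_{t^0}=x,\qquad x_{t+1}=(t\,x_t+s_{t+1})/(t+1),$$

where each $s^i_{t+1}$ is a pure best response to some expectation in $\prod_{j\ne i}\Delta(S^j)$ lying within $\varepsilon_t$ of $x_t^{-i}$. Expectations and tie-breaking are otherwise arbitrary. This covers Jordan's Assumption 4.6. It also covers naive Bayesians with independent full-support priors, because their posterior means approach the empirical frequencies uniformly over histories (Jordan, 1993, Proposition 4.9; Diaconis and Freedman, 1990). Expectations and frequencies have the same cluster points.

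A *best-response path* is a Lipschitz solution of $\dot x\in BR(x)-x$, where $BR$ is the mixed best-response correspondence. It is *complete* if it is defined for all real times. We use a standard consequence of the closed graph and convex values of $BR$ (see Benaïm *et al.*, 2005).

> **(F)** Interpolate frequency paths in the time scale $\tau=\log t$. Any sequence of them, viewed from dates tending to infinity, has a subsequence converging uniformly on bounded $\tau$-intervals to a best-response path. Hence each cluster point of a frequency path lies on a complete best-response path consisting of cluster points.

**2.2. Definitions.** An equilibrium is *quasi-strict* if every pure best response to it has positive probability. A *three-coin equilibrium* is a quasi-strict equilibrium $p$ at which players 1, 2 and 3 each use two strategies, labeled 0 and 1, and any other players use pure strategies. We also write $p=(p_1,p_2,p_3)$ for the three probabilities of strategy 1.

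For $i\le3$, let $f_i(x)$ be player $i$'s payoff from strategy 1 minus her payoff from strategy 0. Let $a_{ij}$ be the derivative of $f_i$ at $p$ as player $j\le 3$ shifts probability from 0 to 1. Thus $a_{ii}=0$. Put $A=(a_{ij})$ and $v(\sigma)=A(\sigma-p)$. The pair $(A,p)$ is *nondegenerate* if

$$\det A=a_{12}a_{23}a_{31}+a_{13}a_{21}a_{32}\ne0, \tag{N1}$$

$$v_i(s)\ne0\quad\text{for all } i \text{ and all } s\in\{0,1\}^3. \tag{N2}$$

Both conditions hold at every three-coin equilibrium of almost every game, as the proof of Theorem 4.2 shows.

**2.3. THEOREM.** *Let $p$ be a nondegenerate three-coin equilibrium of a finite game. There are a compact neighborhood $U$ of $p$ and a null set $M\subset Q$ such that, for every $x\notin M$:*

*(a) no best-response path from $x$ eventually remains in $U$, and in particular none converges to $p$;*

*(b) for each $k\ge1$ there is $\bar t$ such that every frequency path from $(x,t^0)$ with $t^0>\bar t$ lies outside $U$ at some date $t\ge kt^0$.*

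**2.4. Remarks.** The proof compares the payoff advantages $f_i$ with a scale-invariant system. An *$\eta$-solution* is a Lipschitz curve $z$ in $R^3$ such that, for some measurable $\sigma(t)\in[0,1]^3$ and almost all $t$,

$$|\dot z-v(\sigma)|\le\eta,\qquad \sigma_i=1 \text{ if } z_i>0,\qquad \sigma_i=0\text{ if } z_i<0 .$$

A *solution* is a 0-solution. The zero curve is a solution, with $\sigma=p$. The class of $\eta$-solutions is closed under time shifts, concatenation, and the rescaling $z(t)\mapsto\lambda z(t/\lambda)$ for $\lambda>0$. The next two propositions are proved in the Appendix. The first is the central step: the system has no slow motions.

**2.5. PROPOSITION.** *If $(A,p)$ is nondegenerate, there are $\eta>0$ and $L\ge1$ such that every $\eta$-solution on an interval $[a,b]$, with $m=\max\{|z(a)|,|z(b)|\}$, satisfies*

*(i) $|z|\le Lm$ on $[a,b]$; and*

*(ii) $z=0$ on $[a+Lm,\;b-Lm]$, if this interval is nonempty.*

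**2.6. PROPOSITION.** *Let $Y\subset Q$ be a closed semialgebraic set of codimension at least two. The points from which some best-response path meets $Y$ form a null set.*

*Proof of Theorem 2.3.* Let $U$ be a small closed ball in $Q$ around $p$. By quasi-strictness, best responses in $U$ use only strategies in the support of $p$. Along a best-response path in $U$, the curve $z=f(x)$ therefore satisfies $\dot z=v(\sigma)+O(|x-p|)$, so it is an $\eta$-solution if $U$ is small.

If the path eventually remains in $U$, then $z$ is bounded. By 2.5(ii) the path meets $Y=\{x\in U:f(x)=0\}$. By (N1), $Y$ has codimension at least three when $U$ is small, so Proposition 2.6 gives (a). If (b) failed, (F) would give a best-response path from $x$ which remains in $U$ after time $\log k$, contrary to (a). ∎

## 3. THE LIMIT CYCLE

**3.1. Definitions.** Consider a 2×2×2 game with a completely mixed equilibrium $p$. Then $Q=[0,1]^3$ and

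$$f_i(x)=v_i(x)+\gamma_i\prod_{j\ne i}(x_j-p_j)$$

for some $\gamma\in R^3$. Polymatrix games, in which payoffs are sums of pairwise interactions, have $\gamma=0$. For these games (N2) says that there are no *payoff ties*: no player is indifferent against a pure profile of the others. Condition (N1) is automatic if the equilibrium is unique, since a singular $A$ would give a segment of equilibria.

**3.2. THEOREM.** *Let $(A,p)$ be nondegenerate.*

*(a) If $|\gamma|$ is sufficiently small, there are a closed null set $M$ and a compact set $\Lambda$ not containing $p$ with the following property. For each $x\notin M$ there is $\bar t$ such that all cluster points of every frequency path from $(x,t^0)$, $t^0>\bar t$, lie in $\Lambda$.*

*(b) If $\gamma=0$ and $p$ is the only Nash equilibrium, then $\Lambda$ is a closed polygon $C$ with at most six sides, and the set of cluster points in (a) is equal to $C$. Moreover, every complete best-response path which avoids $p$ traverses $C$ periodically.*

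*Proof of (a).* For small $\gamma$, the function $f$ vanishes in $Q$ only at $p$. Given a best-response path, put $z(t)=t\,f(x(\log t))$. Then $\dot z=v(\sigma)+O(|\gamma|)$, so $z$ is an $\eta$-solution. Let $\bar f=\max_Q|f|$, and let $M$ be the set of points from which some best-response path reaches $p$.

By 2.5(ii), a path which starts at $t=1$ and reaches $p$ first does so by $t=1+2L\bar f$. Hence $M$ is closed. It is null by Proposition 2.6. For a path starting outside $M$, 2.5(ii) gives $t-1<2L\max\{\bar f,|z(t)|\}$. Therefore

$$|f(x(\log t))|\ge 1/(4L)\qquad\text{for } t\ge2+2L\bar f. \tag{3.1}$$

Let $\Lambda$ be the union of the complete paths which avoid $p$. For such a path, $z$ extends to $t=0$ with $z(0)=0$, so 2.5(ii) gives $|f|\ge1/(2L)$ along it. Thus $\Lambda$ is compact and omits $p$. It is disjoint from $M$, because by 2.5(i) an $\eta$-solution cannot leave the origin and return. By (3.1), limits of longer and longer pieces of paths from $Q\setminus M$ are complete paths which avoid $p$. Hence $\Lambda$ is nonempty and attracts $Q\setminus M$ uniformly.

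Choose a closed $\delta$-neighborhood $V$ of $\Lambda$ disjoint from $M$. Choose $\tau_0$ so that all paths from $Q\setminus M$ are within $\delta/2$ of $\Lambda$ from time $\tau_0$ on. By (F), a frequency path which lies in the compact set $V\cup\{x\}$ at a sufficiently late date lies in $V$ between $\tau_0$ and $2\tau_0$ units of logarithmic time later. By induction it eventually remains in $V$. Its cluster points therefore lie on complete paths which avoid $p$, and hence in $\Lambda$. ∎

Part (b) is proved in the Appendix.

**3.3. Remarks.** Jordan's game satisfies the hypotheses of (b). His local instability corollary also extends to every game in (b). Indeed, Beta priors with an interior mean $x\notin M$ and a common large weight $t^0$ generate a frequency path from $(x,t^0)$, and such priors can be concentrated arbitrarily near $p$.

The theorem does not require a cycle of profiles that is closed under profitable deviations. For example, let $p=(\frac23,\frac23,\frac23)$ and

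$$f_1=x_2+4x_3-\tfrac{10}3,\qquad f_2=x_1+4x_3-\tfrac{10}3,\qquad f_3=\tfrac43-x_1-x_2 .$$

The equilibrium is unique and (b) applies, although every pure profile can be reached from every other by profitable deviations.

We next consider the *biased Jordan games*

$$f_1=x_2-p_2,\qquad f_2=x_3-p_3,\qquad f_3=p_1-x_1,\qquad p\in(0,1)^3 .$$

Each has $p$ as its only equilibrium and satisfies the hypotheses of 3.2(b). Each player needs a prior only on the mixed strategy of the one player she watches. Let $D$ be the segment from $(0,1,0)$ to $(1,0,1)$.

**3.4. THEOREM.** *In a biased Jordan game with $p\notin D$, let the players be naive Bayesians from the first period on, with arbitrary priors having support $[0,1]$. Then, however ties are broken, the set of cluster points of their expectations is equal to $C$.*

*Proof.* Call a player *content* at a profile if her strategy is the best response to that of the player she watches. A posterior mean moves strictly toward the latest observation, so a content player repeats her strategy. All three players are discontented at 010 and at 101. At the six other profiles exactly one is discontented, and play never leaves this set $E$ of six profiles.

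Suppose that play never enters $E$. Then the frequencies lie in $D$. Play cannot become constant, since discontented players would eventually switch. So all three players switch together infinitely often. At those dates their expectations cross the thresholds $p_j$, and the frequencies tend to $p$. This contradicts $p\notin D$. Hence play eventually stays in $E$.

We now show that any full-support prior $\mu$ acts through a slowly varying cutoff. Fix a threshold $r\in(0,1)$. For real $0<h<t$ put

$$I_\pm(h,t)=\int(q-r)^\pm\,q^h(1-q)^{t-h}\,\mu(dq).$$

The ratio $I_+/I_-$ is continuous and strictly increasing in $h$. By Jordan's Proposition 4.9, which allows real $h$, for large $t$ the ratio equals one at a unique $h=\theta_t$, and $\theta_t/t\to r$. After $h$ ones in $t$ observations, the posterior mean minus $r$ then has the sign of $h-\theta_t$. We claim that

$$\theta_{t+1}-\theta_t\to r. \tag{3.2}$$

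Let $\nu_\pm$ be the probability measures obtained by normalizing the two integrands at $h=\theta_t$. For small $\delta>0$, the function $\psi(q)=q^{r+\delta}(1-q)^{1-r-\delta}$ increases on $[0,r+\delta]$, and

$$(I_+/I_-)(\theta_t+r+\delta,\;t+1)=\int\psi\,d\nu_+\Big/\int\psi\,d\nu_- .$$

The denominator is at most $\psi(r)$. Since $\theta_t/t\to r$ and $\mu$ has full support, the $\nu_+$-mass of $(r+\delta,1]$ is exponentially small relative to that of $[r+\delta/3,\,r+\delta/2]$. So the numerator exceeds $\psi(r)$ for large $t$, which gives $\theta_{t+1}<\theta_t+r+\delta$. The lower bound is symmetric, and (3.2) follows.

Let $N_j(t)$ count the ones played by $j$. Let $\theta^i_t$ be player $i$'s cutoff for her indifference threshold, and put

$$z(t)=\big(N_2(t)-\theta^1_t,\;N_3(t)-\theta^2_t,\;\theta^3_t-N_1(t)\big).$$

Then $z(t)/t-f(x_t)\to0$, and $z(t+1)-z(t)=v(s_{t+1})+o(1)$ by (3.2). Player $i$ chooses 1 if $z_i>0$ and 0 if $z_i<0$. By convexity of the positive part, $\sum_i z_i^+$ therefore increases in each period by at least $\sum_i s_iv_i(s)-o(1)$.

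On $E$ we have $s_1s_2+s_2s_3-s_1s_3=s_2$, so there

$$\sum_i s_iv_i(s)=\ell(s):=s_2-p_2s_1-p_3s_2+p_1s_3 .$$

Since $\ell$ is linear, every cluster point $x$ of the frequencies satisfies $\sum_if_i(x)^+\ge\ell(x)$. But $f(p)=0$, while

$$\ell(p)=(1-p_1)p_2(1-p_3)+p_1(1-p_2)p_3>0 .$$

So $p$ is not a cluster point. The conclusion follows from (F) and the last assertion of Theorem 3.2(b). ∎

**3.5. Remark.** Some restriction on $p$ is needed. At $p=(\frac12,\frac12,\frac12)$, uniform priors and suitable tie-breaking let play alternate forever between 010 and 101.

## 4. ARBITRARY FINITE GAMES

**4.1. Definitions.** We use the generalized Dirichlet priors of Connor and Mosimann (1969). A *shape* specifies an ordering of each $S^j$ and a weight $w_{ja}>0$ for each strategy $a$ except the last. The *hazards* of a mixed strategy $x^j$ are the ratios $x^j(a)/\sum_{b\ge a}x^j(b)$. The mixed strategy is a polynomial function of its hazards.

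Take an interior point $\xi\in Q$, with hazards $\xi_{ja}$, and a number $T>0$. The associated prior makes all hazards independent, with distributions $\mathrm{Beta}(Tw_{ja}\xi_{ja},\,Tw_{ja}(1-\xi_{ja}))$. It has full support and mean $\xi$, and it concentrates at $\xi$ as $T\to\infty$. All observers of player $j$ share the same prior about her. If she has played $a$ a total of $N_{ja}$ times in $t$ periods, the common expectation $e_t\in Q$ has hazards

$$\frac{Tw_{ja}\xi_{ja}+N_{ja}}{Tw_{ja}+\sum_{b\ge a}N_{jb}} . \tag{4.1}$$

Each player chooses a pure best response to $e_t$.

An equilibrium $p$ is *stable* if, for every shape and every $\varepsilon>0$, there is $\delta>0$ such that, whenever $|\xi-p|<\delta$ and $T>1/\delta$, every expectations path stays within $\varepsilon$ of $p$ and converges to $p$. It is *unstable* if there are a shape, an $\varepsilon>0$, and means $\xi$ arbitrarily near $p$, such that for each of these means and all large $T$ every expectations path leaves the $\varepsilon$-ball around $p$.

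A *matching-pennies equilibrium* is a quasi-strict equilibrium at which exactly two players randomize, each over two strategies, and $a_{12}a_{21}<0$ in the notation of 2.2.

**4.2. THEOREM.** *For given numbers of players and strategies, and for all payoffs outside a null set, the strict equilibria and the matching-pennies equilibria are stable, and every other Nash equilibrium is unstable.*

*Proof.* For randomizing players $i\ne j$, let $g_{ij}(a,b)$ be $i$'s payoff when she plays $a$, player $j$ plays $b$, and the others follow $p$. We first show that in almost every game every equilibrium $p$ has the following properties:

1. It is quasi-strict, and the number of randomizing players is not one.
2. For each $b$ in the support of $p^j$, the function $g_{ij}(\cdot,b)$ is injective on the support of $p^i$.
3. Any three players with two-point supports satisfy (N1) and (N2), when the others are held at $p$.

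A single randomizing player requires a tie between two pure payoffs, which is a null event. For the other conditions we use a dimension count, as in Harsanyi (1973). Fix the supports. The pairs (game, $p$) at which each player is indifferent over her support form a manifold with the dimension of the space of games, and the fiber over each $p$ is a linear space.

On a fiber, each condition fails only on the zero set of a polynomial. That polynomial is nonzero, because the fiber contains all payoffs of the form

$$\pi^i(a,s^{-i})=\sum_{j\ne i}\sum_b\alpha_{ij}(a,b)\big(1_{\{s^j=b\}}-p^j(b)\big),$$

with arbitrary constants added for unused strategies $a$. By Fubini's theorem the exceptional pairs form a null subset of the manifold. Its smooth projection to the space of games is null as well.

*Stability.* Let $p$ be strict or matching-pennies, and fix a shape. As long as $e_t$ is near $p$, only strategies in the support are played. By (4.1), each of them then has $T+N_{ja}\ge c(T+t)$ for some constant $c>0$, and the expected probability of all other strategies is $O(\delta T/(T+t))$. This proves stability when $p$ is strict.

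In the matching-pennies case, let strategy 1 of player $j=1,2$ be the earlier of her two strategies in the ordering. Let $q_j$ be its hazard in $e_t$ and $w_j$ its weight. The quantity $y_j=(Tw_j+t)(q_j-p_j)$ starts at $O(\delta T)$ and changes by $s_j-p_j$ in each period. We may assume $a_{12}>0>a_{21}$. For some $R=O(\delta T)$ with $R\ge1$, player 1 follows the sign of $y_2$ whenever $|y_2|>R$, and player 2 follows the sign of $-y_1$ whenever $|y_1|>R$. Put

$$h_i(y)=\max\{(1-p_i)y,\,-p_iy\},\qquad H=h_1(y_2)+h_2(-y_1).$$

Then $H$ is comparable to $|y|$ and changes by at most 2 per period. It does not change when both $|y_j|$ exceed $R$.

Divide time into blocks of length $k$. If some $|y_j|$ exceeds $k+R$ at the start of a block, the other player's strategy is constant during the block. Her coordinate then spends $O(R)$ periods in $[-R,R]$, so $H$ rises by $O(R)$. Otherwise $H=O(k+R)$ throughout the block. Hence $H(t)=O(k+R+Rt/k)$. Taking $k=\lceil\sqrt{R(T+t)}\,\rceil$ gives

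$$|e_t-p|=O\big(\sqrt{\delta T/(T+t)}\big).$$

For small $\delta$, induction on $t$ shows that $e_t$ stays near $p$, so this bound holds forever.

*Instability, first case.* Suppose either that some player uses at least three strategies, or that exactly two players randomize, over two strategies each, with $a_{12}a_{21}>0$. Then there are randomizing players, say 1 and 2, and strategies $b_1,b_2$ in their supports, such that $b_1$ does not minimize $g_{12}(\cdot,b_2)$ and $b_2$ does not minimize $g_{21}(\cdot,b_1)$ over the respective supports. If the supports have sizes $m_1\ge3$ and $m_2\ge2$, property 2 excludes at most $m_1+m_2<m_1m_2$ pairs. In the 2×2 case, take a strict equilibrium of the restricted game.

Order $b_1$ and $b_2$ first and give them weight 1. Let all other weights equal a large number $K$. Choose $\xi$ so that $b_j$ has probability $p^j(b_j)-\delta$, while the conditional distributions of players 1 and 2 on their other strategies, and the strategies of the other players, are within $\delta/K$ of their values at $p$.

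Suppose that $t\le T$ and that neither $b_j$ has yet been played. By (4.1), the expected probability of $b_j$ lies below $p^j(b_j)$ by at least $c(\delta+t/T)$, for some constant $c>0$. The remaining components of $e_t$ just listed are within $O((\delta+t/T)/K)$ of their values at $p$.

Take $a$ in player 1's support with $g_{12}(a,b_2)<g_{12}(b_1,b_2)$. The advantage of $a$ over $b_1$ is zero at $p$ and increases linearly as probability is removed from $b_2$ in this way. For large $K$ it is therefore positive at $e_t$, and $b_1$ is not played. The same holds for $b_2$. By date $T$ the expected probability of $b_1$ has fallen by about one half, which proves instability.

*Instability, second case.* In the remaining case, at least three players randomize and all of them have two-point supports. Choose three, define $f$ and $A$ with the others held at $p$, and take $\eta$ and $L$ from Proposition 2.5. Order each chosen player's strategy 1 first, with weight 1, and let all other weights equal $K$.

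The set $\Lambda$ of Theorem 3.2(a), for the polymatrix game with data $(A,p)$, is nonempty. So some solution leads from the origin to a point $\zeta\ne0$. By (N1), for small $\delta$ there is an interior mean $\xi$ within $O(\delta)$ of $p$ with $f(\xi)=\delta\zeta$. Let $U$ be a small closed ball around $p$ on which $|f|<1/(2L)$.

Suppose that, for arbitrarily large $T$, some expectations path stays in $U$. Use the time scale $\tau=\log(1+t/T)\in[0,1]$ and pass to a limit as $T\to\infty$. By (4.1), the three chosen hazards satisfy $\dot q_j=\sigma_j-q_j$, and all other hazards have speed $O(1/K)$. Hence $z=f(e)$ is an $\eta$-solution on $[0,1]$, provided that $U$ is small and $K$ is large, independently of $\delta$.

Precede $z$ by the rescaled solution from $0$ to $\delta\zeta$. By 2.5(i), the resulting curve does not return to the origin. Then 2.5(ii) gives $|z(1)|\ge1/(2L)$, contrary to the choice of $U$. ∎

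**4.3. Remarks.** Choosing the shape of the prior is analogous to choosing the payoff perturbation in the instability results of Hofbauer and Hopkins (2005) for smoothed best responses. The shape matters only for the unstable equilibria. When exactly three players randomize over two strategies each, Theorem 2.3 gives instability for fictitious play itself.

## 5. CONCLUSION

Among equilibria of its size, the instability of Jordan's example is the rule. For polymatrix games without ties whose only equilibrium is completely mixed, so is his picture of a single attracting polygon.

The conclusions for larger games are weaker in two respects. Theorems 2.3(b) and 4.2 assert that expectations leave a neighborhood of the equilibrium. They do not assert that discrete-time expectations never return. Also, Theorem 4.2 chooses the shape of the prior. We have not proved that fictitious play itself is generically unstable at equilibria with larger supports. The proof of Proposition 2.5 uses the Jordan curve theorem and does not extend to them.

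## APPENDIX

In A.1–A.3 and A.5–A.6, $(A,p)$ is nondegenerate. Write $u=\sigma-p$. Reversing time turns solutions for $A$ into solutions for $-A$.

**A.1. Geometry.** Label the open octants of $R^3$ by the vertices of the cube $\{0,1\}^3$. The twelve *walls*, which are the open quadrants of the coordinate planes, correspond to edges. The six open half-axes correspond to faces. Direct an edge along coordinate $i$ toward $s_i=1$ if $v_i>0$ on it, and toward $s_i=0$ otherwise. Since $v_i$ does not depend on $s_i$, solutions cross walls instantly and in the direction of the edge. This is the improvement principle of Monderer and Sela (1997).

While $\sigma_3$ is constant at 0 or 1, the quantity

$$H=z_1v_2(\sigma)-z_2v_1(\sigma)$$

is a continuous piecewise linear function of $(z_1,z_2)$, and its time derivative is zero. The same holds for the other coordinates.

Each face, and its half-axis, is of one of three kinds.

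- *Ordinary.* One of the two players who vary on the face has a dominant strategy there. The face has one source and one sink. A unique solution passes through each point of the half-axis, going instantly from the source octant to the sink octant.
- *Cyclic.* The face is a directed 4-cycle. Then $H$ vanishes only on the axis, so a nonzero solution can neither enter nor leave the half-axis.
- *Saddle.* The face has two sources and two sinks, and so contains no directed path of length two. Solutions can arrive at the half-axis only from a source of the face and can leave only into a sink.

Call cyclic and saddle half-axes *singular*. Motion along a singular half-axis requires $\sigma$ to be the mixed equilibrium of its face. The velocity is then constant, and it is nonzero by (N1).

A solution is *regular* on an interval if it avoids the origin and the singular half-axes there. Regular solutions are unique forward and backward in time and switch octants finitely often on compact intervals. By rescaling, the radial *projection* of a regular solution to the unit sphere is constant, injective, or a periodically traversed simple closed curve. In the last case we call the solution a *spiral*. One turn multiplies $z$ by a constant, the *multiplier*.

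**A.2. LEMMA.** *(a) The only bounded solution on the whole real line is zero.*

*(b) Just before reaching the origin, a nonzero solution moves along a singular half-axis, or has constant projection, or is a spiral.*

*Proof. Step 1: a bounded regular solution on an unbounded interval cannot omit two vertices of opposite parity.* Let $h_i=u_iz_i=\max\{(1-p_i)z_i,-p_iz_i\}$. Then

$$\dot z=Au,\qquad \dot h_i=\sum_{j\ne i}a_{ij}u_iu_j .$$

Viewed as equations for $(u_2u_3,\,u_1u_3,\,u_1u_2)$, the second system also has determinant $\det A$. Hence all the integrals $\int u_i$ and $\int u_iu_j$, $i\neq j$, are bounded along a bounded solution.

If $s$ and $s'$ have opposite parity, the cubic terms of their indicator functions cancel. So on the cube

$$1_s+1_{s'}=c_0+\sum_ic_iu_i+\sum_{i<j}c_{ij}u_iu_j ,$$

where $c_0>0$ is the probability of $\{s,s'\}$ under $p$. If neither vertex is played, integration over a long interval gives a contradiction.

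*Step 2: loops.* Every simple directed cycle in the cube has length 4 or 6, and hence omits vertices of both parities. Indeed, a cycle of length 8 uses all four edges along some coordinate $i$, in alternating directions as the other two coordinates go round their square. Then $v_i$ is positive at two opposite corners of that square and negative at the other two. This is impossible for an affine function.

A *directed loop* is a simple closed curve on the sphere which avoids the half-axes and crosses walls finitely often, transversally and in the direction of the edges. By the Jordan curve theorem, crossings that are adjacent along a wall have opposite directions. So a directed loop crosses each wall at most once. Since each octant has three walls, the loop traces a simple directed cycle.

The projection of a spiral becomes a directed loop after a small *detour* around each ordinary half-axis it meets. The detour follows a shortest path from the source of the face to its sink. By Step 1, the multiplier is not 1. The cycle cannot have length 4, since conservation of $H$ would then make the multiplier 1. Thus every spiral traces a hexagon in the cube, and is unbounded in one time direction.

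*Step 3: a regular solution on $[t_0,t_1)$, with injective projection and infinitely many switches, eventually follows a simple directed cycle and does not tend to zero.* The projection meets each half-axis at most once, and so eventually meets none. By the usual Poincaré–Bendixson argument, its successive crossings of any wall are monotone along that wall. The points of a wall which lead next to a given wall form an interval. Hence, eventually, the next wall is determined by the current one, and the solution follows a simple directed cycle periodically.

Passage through octant $s$ from a wall $z_i=0$ to a wall $z_j=0$ is a linear map whose determinant has absolute value $|v_i(s)/v_j(s)|$. Since $v_j$ is the same on both sides of the latter wall, the return map $P$ has $|\det P|=1$. (Compare Krishna and Sjöström, 1998.) Thus successive returns $\zeta_k$ to a wall have constant $|\zeta_k\wedge\zeta_{k+1}|$. The constant is nonzero by injectivity, so $\zeta_k$ does not tend to zero.

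*Step 4: no regular arc joins saddle half-axes.* Suppose that one leaves $r$ and arrives at $r'$. Relabel so that $r$ is the face $s_3=1$, with sinks 111 and 001, and so that the arc leaves into 111. Then $a_{12},a_{21}>0$.

The arc cannot enter a sink of the whole cube, where every $|z_i|$ increases forever. So it passes from 111 to 110. Since 110 is not a sink either, after possibly exchanging players 1 and 2 we have the edge $110\to100$. Together with $a_{21}>0$ and the directions on $r$, this shows that $v_2<0$ unless $s_1=s_3=1$.

Thus the faces $s_3=0$ and $s_1=0$ are ordinary. The faces $s_1=1$ and $s_2=1$ contain the paths $101\to111\to110$ and $011\to111\to110$, so they are not saddles. If the face $s_2=0$ were a saddle, its sinks would be 001 and 100. Then $a_{12}>0$ would give $v_1>0$ whenever $s_3=0$. The arc would pass from 110 into 100, which would be a sink of the cube. Hence $r'=r$.

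The projection of the arc is now a simple closed curve. By symmetry between players 1 and 2, we may suppose that it returns from 101. A detour at $r$ across the edge $101\to111$, with detours at any ordinary half-axes, gives a directed loop. Its cycle contains

$$100\to101\to111\to110 .$$

If the cycle has length 6, it continues $110\to010\to000\to100$. Then $v_1(0,1,0)<0<v_1(0,0,0)$, contrary to $a_{12}>0$. If it has length 4, then $\sigma_1=1$ along the arc. Conservation of $H$ for the face $s_1=1$ shows that the arc returns to its starting point. Then $A\int u=0$, although $u_1>0$. This contradicts (N1).

*Step 5.* By Step 4, on any interval where $z\ne0$, the times spent on singular half-axes form an interval, possibly empty. So a solution approaching the origin is eventually on a singular half-axis or eventually regular. In the latter case its projection cannot be injective. With infinitely many switches this follows from Step 3, and with finitely many the last segment is radial. This proves (b).

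For (a), let $z$ be bounded, and let $I$ be a maximal open interval on which $z\ne0$. It cannot stay on a singular half-axis throughout $I$, since it would move there at constant nonzero velocity. Reversing time if necessary, we may therefore assume that $z$ is regular on a final segment of $I$.

If the projection there is constant or periodic, uniqueness extends this behavior to all of $I$, and $z$ is unbounded. If it is injective, then $\sup I=\infty$ by the proof of (b). With finitely many switches, $z$ ends at constant nonzero velocity. With infinitely many, Steps 1–3 show that $z$ is unbounded. Each case is a contradiction. ∎

**A.3. Proof of Proposition 2.5.** The passage from the absence of bounded solutions to uniform estimates follows a familiar argument for linear systems (Sacker and Sell, 1974). A locally uniform limit of $\eta_k$-solutions with $\eta_k\to0$ is a solution, as one sees by taking a weak limit of the controls $\sigma$.

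Suppose that (i) fails for $\eta=1/k$ and $L=k$, for every $k$. Shift and rescale the offending curves so that $|z|$ attains its maximum, equal to 1, at time 0. The endpoint values tend to zero. A subsequential limit, extended by zero beyond any finite endpoint, contradicts A.2(a).

Similarly, for small $\eta$ there is $L'$ such that $|z|\le r$ on $[t-L'r,\,t+L'r]$ implies $|z(t)|\le r/2$. Apply this successively to $r,r/2,r/4,\dots$. If $|z|\le r$ on $[a,b]$, it follows that $z=0$ on $[a+2L'r,\,b-2L'r]$. Taking $r$ from (i) and enlarging $L$ gives (ii). ∎

**A.4. Proof of Proposition 2.6.** We combine a volume argument, used for potential games by Swenson *et al.* (2018), with an estimate of the type due to Aizenman (1978).

Let $d=\dim Q$. The interior of $Q$ is forward invariant, and we work there. Let $W$ be the union of the zero sets of the payoff differences between two strategies of the same player. These differences are nonzero polynomials. By semialgebraic stratification there is a closed semialgebraic set $\Sigma\supset Y$, of dimension at most $d-2$, with the following property. Near each point of $W\setminus\Sigma$, the set $W$ is an analytic hypersurface on which each difference vanishes identically or nowhere.

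Player $i$'s differences do not depend on $x^i$. If one of them vanishes on the hypersurface, all directions in $x^i$ are therefore tangent to it. Hence the normal component of $b-x$ is the same for all $b\in BR(x)$, and these include the best responses on the two sides.

Enlarging $\Sigma$, we may assume that this component locally vanishes either identically or nowhere. In the first case the hypersurface cannot be reached from outside. In the second it is crossed instantly, with equal normal velocities on the two sides.

Thus a point $x\notin W\cup\Sigma$ has a unique path $\phi_t(x)$ up to the first time $\rho(x)$ at which it meets $\Sigma$. On $\{\rho>t\}$, the map $\phi_t$ is injective and multiplies volume by $e^{-dt}$. This is because each field $b-x$ has divergence $-d$ and the flux across $W$ is continuous.

The set $\Sigma$ is a countable union of compact sets $\Sigma'$ whose $\varepsilon$-neighborhoods have volume $O(\varepsilon^2)$. Fix $\Sigma'$ and $T$. Let $E_\varepsilon$ consist of the points with $\varepsilon\le\rho\le T$ whose paths are in $\Sigma'$ at time $\rho$. Each such path spends its last $\varepsilon$ units of time before $\rho$ within $O(\varepsilon)$ of $\Sigma'$. Fubini's theorem gives

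$$\varepsilon\,\mathrm{vol}(E_\varepsilon)\le Te^{dT}\,O(\varepsilon^2).$$

The sets $E_\varepsilon$ increase as $\varepsilon$ decreases, so all of them are null. ∎

**A.5. LEMMA.** *If there is a spiral with multiplier greater than 1, then $\det A<0$. If there is one with multiplier less than 1, then $\det A>0$.*

*Proof.* The second assertion follows from the first by time reversal. A spiral with multiplier greater than 1 leaves the origin at a finite time, say 0. For $t>0$, give the pure profiles their time frequencies on $(0,t)$. Let $\bar s_i$ and $\kappa_{ij}$ be the resulting means and covariances. Each player uses both strategies, so $0<\bar s_i<1$. Since $(z_i^+)^{\cdot}=s_iv_i$,

$$r_i:=\sum_{j\ne i}a_{ij}\kappa_{ij}=\mathrm{Cov}(s_i,v_i)=\big[(1-\bar s_i)z_i^++\bar s_iz_i^-\big]/t\;\ge0 .$$

Each $r_i$ vanishes at some positive time, namely when player $i$ switches.

Relabeling players or strategies does not change $\det A$. Up to relabeling, there are two hexagons in the cube.

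*The bent hexagon* is $000\to100\to110\to010\to011\to001\to000$. The directions of its edges give $a_{12}<0$, $a_{32}>0$ and $a_{21}>a_{23}$. Since $s_1s_3=0$ on it, $\kappa_{13}<0$. Direct expansion gives

$$\kappa_{13}\det A=a_{21}a_{32}\,r_1-a_{12}a_{32}\,r_2+a_{12}a_{23}\,r_3 .$$

If $a_{21}>0$, evaluate this when $r_3=0$. Otherwise $a_{23}<0$, and we evaluate it when $r_1=0$. In both cases the right side is nonnegative, so $\det A<0$ by (N1).

*The skew hexagon* is $010\to110\to100\to101\to001\to011\to010$. If two of its antipodal vertices are both unplayed, they arise from detours. Taking one of these detours round the other side of its half-axis gives a bent hexagon. We may therefore assume that there is no such pair.

Read indices modulo 3, and put $k_i=\kappa_{i,i+1}$ and $c_i=k_i+k_{i-1}$. On the hexagon, $s_{i+1}+s_{i-1}$ is at most 1 when $s_i=1$ and at least 1 when $s_i=0$. By our assumption it is not always equal to 1. Hence $c_i<0$.

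The directions of the edges give $a_{i,i+1}>a_{i,i-1}$. After multiplying the rows of $A$ by positive numbers, we can write $a_{i,i+1}=\alpha_i$ and $a_{i,i-1}=-\beta_i$, with $\alpha_i+\beta_i=1$. Then $\det A=\alpha_1\alpha_2\alpha_3-\beta_1\beta_2\beta_3$, and

$$r_i=\alpha_ic_i-k_{i-1}=k_i-\beta_ic_i,$$

$$k_1\det A=\alpha_2\alpha_3\,r_1+\beta_1\beta_3\,r_2+\beta_1\alpha_2\,r_3 . \tag{A.1}$$

Up to a cyclic shift of the indices there are three cases.

1. *All $\alpha_i\le0$.* Then $\det A<0$ directly.
2. *All $\alpha_i\le1$, and $\alpha_2>0$.* Then $k_1=\alpha_2c_2-r_2<0$. When $r_1=0$, the right side of (A.1) is nonnegative.
3. *$\alpha_1>1$.* Then $k_1=r_1+\beta_1c_1>0$, so $k_2,k_3<0$. Also $\alpha_2c_2=r_2+k_1>0$, so $\alpha_2<0$. When $r_3=0$ we have $\alpha_3=k_2/c_3\in(0,1)$, and the right side of (A.1) is nonpositive.

In every case $\det A<0$. ∎

**A.6. Proof of Theorem 3.2(b).** With $\gamma=0$, the formula $x(\log t)=p+A^{-1}z(t)/t$ identifies the complete paths which avoid $p$ with the solutions which leave the origin at time 0.

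A solution cannot move radially outward. If it did, its constant control $\sigma$ would be a second Nash equilibrium. In particular, motion along every singular half-axis is inward. By A.2(b) in reversed time, every solution leaving the origin is a spiral with multiplier greater than 1. Such a spiral exists because $\Lambda\ne\emptyset$. By Lemma A.5, there is then no spiral with multiplier less than 1.

Solutions which leave the origin at time 0 and have the same projection $\Gamma$ are rescalings of one another. They give a single periodic best-response path $C_\Gamma$, which is a polygon with at most six sides. Distinct curves $\Gamma$ are disjoint, and there are only finitely many. Indeed, at most one passes through each half-axis. Each of the others is determined by its hexagon, since a return map with $|\det P|=1$ has at most one eigendirection with eigenvalue greater than 1.

Suppose that there are two such curves, $\Gamma$ and $\Gamma'$, and let $R$ be the open annulus between them on the sphere.

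We claim that $R$ contains no saddle half-axis. Every face contains two consecutive edges of a skew hexagon, so there is no saddle if either curve traces one. A bent hexagon is the boundary of two adjacent faces, and its loop separates their half-axes from the other four. The only faces which do not contain two consecutive edges of it are the two opposite faces. Hence each of $\Gamma$ and $\Gamma'$ separates any saddle half-axis $r$ from $-r$. If $r$ were in $R$, then $-r$ would lie in both of the disjoint discs outside $R$. This proves the claim.

Let $M'$ be the set of points of the sphere from which some solution reaches the origin. It is closed because $M$ is closed. Neither $\Gamma$ nor $\Gamma'$ meets $M'$. By uniqueness, a solution whose projection starts in $R$ cannot reach either curve. By A.2(b), such a solution can therefore reach the origin only along a cyclic half-axis or with constant projection inside an octant. In either case it is radial throughout. Hence $M'\cap R$ is finite, and $\overline R\setminus M'$ is connected.

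On the other hand, a solution starting outside the cone over $M'$ meets no singular half-axis, since motion along these is inward. It is therefore unique and depends continuously on its starting point. Scale the starting points by a small factor so that they correspond to points of $Q$. By the uniform attraction proved in 3.2(a), each resulting path approaches one of the finitely many disjoint polygons, and which one it approaches is locally constant on $\overline R\setminus M'$. It is $C_\Gamma$ on $\Gamma$ and $C_{\Gamma'}$ on $\Gamma'$. This contradicts connectedness.

Thus $\Lambda$ is a single periodic path $C$. The set of cluster points in (a) is nonempty, lies in $C$, and by (F) contains a complete path. It is therefore equal to $C$. ∎

## REFERENCES

Aizenman, M. (1978). "A Sufficient Condition for the Avoidance of Sets by Measure Preserving Flows in $R^n$," *Duke Math. J.* **45**, 809–813.

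Benaïm, M., Hofbauer, J., and Sorin, S. (2005). "Stochastic Approximations and Differential Inclusions," *SIAM J. Control Optim.* **44**, 328–348.

Biggar, O., and Papadimitriou, C. (2026). "Computing Stable Limit Cycles of Learning in Games," arXiv:2602.11315.

Connor, R. J., and Mosimann, J. E. (1969). "Concepts of Independence for Proportions with a Generalization of the Dirichlet Distribution," *J. Amer. Statist. Assoc.* **64**, 194–206.

Diaconis, P., and Freedman, D. (1990). "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Ann. Statist.* **18**, 1317–1327.

Gaunersdorfer, A., and Hofbauer, J. (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games Econ. Behav.* **11**, 279–303.

Glass, L., and Pasternack, J. S. (1978). "Stable Oscillations in Mathematical Models of Biological Control Systems," *J. Math. Biol.* **6**, 207–223.

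Harsanyi, J. C. (1973). "Oddness of the Number of Equilibrium Points: A New Proof," *Int. J. Game Theory* **2**, 235–250.

Hart, S., and Mas-Colell, A. (2003). "Uncoupled Dynamics Do Not Lead to Nash Equilibrium," *Amer. Econ. Rev.* **93**, 1830–1836.

Hofbauer, J., and Hopkins, E. (2005). "Learning in Perturbed Asymmetric Games," *Games Econ. Behav.* **52**, 133–152.

Jordan, J. S. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games Econ. Behav.* **5**, 368–386.

Krishna, V., and Sjöström, T. (1998). "On the Convergence of Fictitious Play," *Math. Oper. Res.* **23**, 479–511.

Monderer, D., and Sela, A. (1997). "Fictitious Play and No-Cycling Conditions," mimeo.

Sacker, R. J., and Sell, G. R. (1974). "Existence of Dichotomies and Invariant Splittings for Linear Differential Systems, I," *J. Differential Equations* **15**, 429–458.

Shapley, L. (1964). "Some Topics in Two-Person Games," in *Advances in Game Theory* (M. Dresher *et al.*, Eds.), Annals of Mathematics Studies, Vol. 52, pp. 1–28.

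Swenson, B., Murray, R., and Kar, S. (2018). "On Best-Response Dynamics in Potential Games," *SIAM J. Control Optim.* **56**, 2734–2767.
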